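# Logarithmic proximal regularization and the price of a fixed block order in multi-block convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linearly constrained convex program with $m$ blocks, a linearized splitting method may need a proximal parameter of order $m$ times the penalty parameter. Indefinite proximal terms save a constant factor, whereas fresh random sampling of the blocks removes the factor $m$. We study how much can be removed when the blocks are visited in one fixed order, forwards or backwards.

Let the constraint matrix $A$ have $\ell$ rows and blocks of norm at most one. We construct a matrix-free method of multipliers in which $m$ is replaced by $\mathcal O(\min\{m,\log\ell\})$. For all but a fraction $1/\ell$ of the orders, it converges on every such convex program with a KKT point, at an ergodic $\mathcal O(1/t)$ rate. If the objective is smooth and strongly convex with condition number $\kappa$, and $AA^\top\succeq I/\chi$ with $\chi\ge1$, it reaches relative accuracy $\varepsilon$ in
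$$\mathcal O\big(\sqrt{\kappa\chi\min\{m,\log\ell\}}\,\log(1/\varepsilon)\big)$$
sweeps. This bound is optimal among linear-span methods when $\kappa\chi\ln^3(1/\varepsilon)\le\ell\le1/\varepsilon$ and $m,\ell,\kappa,\chi$ exceed absolute constants. The lower bound comes from a single quadratic program that is hard in every order.

**MSC:** 90C25; 90C60; 65K05

**Keywords:** multi-block convex programming; proximal regularization; symmetric sweep; fixed block order; lower complexity bound

## 1 Introduction

Let $m\ge2$, let $\theta_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ be closed proper convex functions, and let $A_i\in\mathbb R^{\ell\times n_i}$, $b\in\mathbb R^\ell$. We consider
$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax=\sum_{i=1}^mA_ix_i=b\Big\}.\tag{1}$$
Set constraints are absorbed into the $\theta_i$. Throughout, the variables are scaled so that $\|A_i\|\le1$, and (1) is assumed to have a KKT point.

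For $m=2$, the alternating direction method of multipliers (ADMM) and its symmetric version are standard solvers. Their subproblems are often linearized by a proximal term, whose parameter $\tau$ acts as an inverse step size. Sun, Tian and Sun [1] lowered the admissible $\tau$ for the symmetric ADMM by making the proximal matrix indefinite, and they proposed the multi-block case as the next problem. The sharp constant for the ordinary linearized ADMM is given in [2].

For $m\ge3$, the direct extension of the ADMM can diverge [3]. A common replacement is the parallel linearized scheme
$$\begin{cases}\lambda^{k+\frac12}=\lambda^k-\beta(Ax^k-b),\\ x_i^{k+1}=\operatorname{argmin}_{x_i}\{\theta_i(x_i)-\langle\lambda^{k+\frac12},A_ix_i\rangle+\frac\tau2\|x_i-x_i^k\|^2\},\quad i=1,\dots,m,\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-b);\end{cases}\tag{2}$$
see [4, 5]. Even with the best indefinite regularization, its convergence guarantee requires $\tau>\frac34\beta\|AA^\top\|$ [6], and $\|AA^\top\|$ can equal $m$. With many blocks, the main cause of small steps is therefore the factor $m$.

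Its cost can be measured when $\theta$ is smooth and strongly convex with condition number $\kappa$, and $AA^\top\succeq I/\chi$. The optimal method based on full products with $A$ and $A^\top$ uses $\mathcal O(\sqrt{m\kappa\chi}\log(1/\varepsilon))$ passes over the blocks [7]. If a fresh random block may be drawn at every step, accelerated variance reduction [8, 9] removes the factor $\sqrt m$; see Remark 2.1. Methods of ADMM type, however, usually repeat one order. How much of this gain can a fixed order retain, if the order may be shuffled once or even optimized for the problem?

Several results bear on this question. Convergent sequential multi-block schemes are given in [10, 11]. Sun and Ye [12] proved that cyclic coordinate descent can be polynomially slower than its randomized version, and Rajput *et al.* [13] proved lower bounds for stochastic gradient descent under arbitrary permutations. Both results concern particular algorithms. The improved cyclic methods of [14, 15] still lose powers of $m$ in their worst-case bounds. The lower bound of Woodworth and Srebro [16] covers all deterministic methods for finite sums, but its hard problem depends on the order, so it does not apply to a shuffled or optimized order.

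In this paper we prove the following.

1. For every $A$ and all but a fraction $\delta$ of the orders, one forward and one backward half-sweep approximate $(AA^\top+\omega I)^{-1}$ spectrally within a factor of three, where $\omega=\mathcal O(\min\{m,\log(6\ell/\delta)\})$ (Theorem 3.1).
2. For these orders, replacing $\beta$ in (2) by a multiple of this operator gives a method that converges on all problems (1) with matrix $A$. In the smooth strongly convex case it needs $\mathcal O(\sqrt{\kappa\chi\omega}\log(1/\varepsilon))$ sweeps (Theorems 3.2 and 3.3).
3. If $m\ge4$, $\kappa,\chi\ge2$ and $\max\{2^{16},\kappa\chi\ln^3(1/\varepsilon)\}\le\ell\le1/\varepsilon$, then no linear-span method with a fixed order improves on $\sqrt{\kappa\chi\min\{m,\log\ell\}}\log(1/\varepsilon)$ by more than an absolute constant. The lower bound also has a version for methods that switch among several orders (Theorem 4.1 and Corollary 4.1).

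In this regime, a random order thus has the same worst-case complexity as the best order, up to a constant, and neither matches fresh sampling. To our knowledge, matching bounds of this kind have not been published.

Several ingredients come from earlier work. Preconditioning the multiplier step by an exact inverse of $AA^\top+\omega I$ is the idea of the balanced augmented Lagrangian method [17]. Symmetric sweeps were used as preconditioners in [18], and iterate averaging is analyzed in [19]. Our hard problem adapts the layered chain of [20]. The main new steps are the spectral estimate for one shuffled sweep and the construction that defeats all orders at once.

Section 2 introduces the sweep operator and the complexity model. Section 3 presents the algorithm and its convergence results. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_H^2=x^\top Hx$, and $\preceq$ for the semidefinite order. A KKT point is a pair $w^*=(x^*,\lambda^*)$ with $Ax^*=b$ and $A^\top\lambda^*\in\partial\theta(x^*)$.

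Fix $\delta\in(0,1)$ and set
$$\Lambda=\ln\frac{6\ell}{\delta},\qquad\omega=\min\{m,10^6\Lambda\},\qquad h=\frac1{2000\Lambda},\qquad K=\lfloor m/2\rfloor.\tag{3}$$
The numerical constants have not been optimized. For an order $\pi$, that is, a permutation of the blocks, put
$$B_k=A_{\pi(k)}A_{\pi(k)}^\top+\frac\omega mI,\qquad M=\sum_{k=1}^mB_k=AA^\top+\omega I.$$
Then
$$0\preceq B_k\preceq2I,\qquad\omega I\preceq M\preceq2mI.\tag{4}$$

When $\omega<m$, define a matrix $G$ by its action on $r\in\mathbb R^\ell$:
$$y_0=0,\qquad y_k=y_{k-1}-h\Big(B_ky_{k-1}-\frac rm\Big),\qquad Gr=\frac1K\sum_{k=0}^{K-1}y_k.\tag{5}$$
We call (5) the *forward half-sweep*. The *backward half-sweep* is the same recursion with $B_{K+1-k}$ in place of $B_k$.

**Lemma 2.1** *The backward half-sweep returns $G^\top r$.*

*Proof* Expanding (5) gives
$$G=\frac h{mK}\Big[(K-1)I+\sum_{2\le j\le k\le K-1}(I-hB_k)\cdots(I-hB_j)\Big].$$
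The reflection $k\mapsto K+1-k$ permutes the subintervals of $\{2,\dots,K-1\}$ and reverses each product. All factors are symmetric. □

Now define
$$C=\begin{cases}\frac1{2m}I,&\text{if }\omega=m,\\ \frac13(G+G^\top),&\text{if }\omega<m.\end{cases}\tag{6}$$
We call the order $\pi$ *admissible* if
$$\tfrac13M^{-1}\preceq C\preceq M^{-1}.\tag{7}$$
Admissibility does not depend on $\theta$, $b$ or the starting point.

To verify (7), we use a matrix martingale inequality involving the observed quadratic variation. It follows from Tropp's method [21]; see [22] for related self-normalized bounds. Below, $\mathbb E_{j-1}$ denotes conditional expectation given the history up to time $j-1$.

**Lemma 2.2** *Let $\gamma>0$, and let $F_1,F_2,\dots$ be adapted random $\ell\times\ell$ matrices with $\|F_j\|\le1/(2\gamma)$. With probability at least $1-2\ell e^{-\Lambda}$, for all $k$,*
$$\Big\|\sum_{j\le k}(F_j-\mathbb E_{j-1}F_j)\Big\|\le\gamma\max\Big\{\Big\|\sum_{j\le k}F_jF_j^\top\Big\|,\Big\|\sum_{j\le k}F_j^\top F_j\Big\|\Big\}+\frac\Lambda\gamma.\tag{8}$$

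*Proof* Let
$$D_j=\gamma\begin{pmatrix}0&F_j\\F_j^\top&0\end{pmatrix}.$$
Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, and the logarithm is operator monotone,
$$\log\mathbb E_{j-1}e^{D_j-D_j^2}\preceq\log(I+\mathbb E_{j-1}D_j)\preceq\mathbb E_{j-1}D_j.$$
Lieb's theorem [23] states that $X\mapsto\operatorname{tr}\exp(H+\log X)$ is concave on positive definite matrices for every symmetric $H$. Together with Jensen's inequality and the monotonicity of $\operatorname{tr}\exp$, it shows that
$$\operatorname{tr}\exp\sum_{j\le k}(D_j-\mathbb E_{j-1}D_j-D_j^2)$$
is a nonnegative supermartingale with initial value $2\ell$. By the maximal inequality, it stays below $e^\Lambda$ with the stated probability. On that event,
$$\sum_{j\le k}(D_j-\mathbb E_{j-1}D_j)\preceq\sum_{j\le k}D_j^2+\Lambda I\quad\text{for all }k.$$
Taking largest eigenvalues and dividing by $\gamma$ gives (8). □

We close this section with the criteria used to measure complexity.

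**Problem class.** For $\kappa,\chi\ge1$, let $\mathcal P(m,\ell,\kappa,\chi)$ consist of the problems (1) with $m$ blocks and at most $\ell$ constraints such that $AA^\top\succeq I/\chi$ and $\theta$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $L/\mu=\kappa$. A point $x$ is an *$\varepsilon$-solution* if
$$\|x-x^*\|\le\varepsilon R,\qquad R^2=\|x^*\|^2+\frac{\|\nabla\theta(x^*)\|^2}{\mu L}.\tag{9}$$

**Linear-span methods.** Such a method maintains subspaces $\mathcal V_i\subseteq\mathbb R^{n_i}$ and $\mathcal W\subseteq\mathbb R^\ell$, starting from $\mathcal V_i=\{0\}$ and $\mathcal W=\operatorname{span}\{b\}$. A *visit* to block $i$ consists of any finite number of the following operations, with $v\in\mathcal V_i$, $y\in\mathcal W$ and $\tau,\beta\ge0$:

- add $A_iv$ to $\mathcal W$;
- add $A_i^\top y$ or $\nabla\theta_i(v)$ to $\mathcal V_i$;
- add the minimizer of $\theta_i(x_i)-\langle v,x_i\rangle+\frac\tau2\|x_i\|^2+\frac\beta2\|A_ix_i\|^2$ to $\mathcal V_i$.

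A *sweep in the order $\pi$* visits the blocks according to $\pi$ or its reverse, and may skip blocks. The output is any point of $\mathcal V_1\times\dots\times\mathcal V_m$.

This model allows exact ADMM subproblems, linearization by the possibly indefinite matrix $\tau I-\beta A_i^\top A_i$, intermediate multiplier updates, momentum and adaptive scalar parameters.

**Remark 2.1** The dual of a problem in $\mathcal P(m,\ell,\kappa,\chi)$ minimizes the average of the functions $m\theta_i^*(A_i^\top\lambda)-\langle b,\lambda\rangle$. Each is convex and $L'$-smooth with $L'=m/\mu$, and their average is $\mu'$-strongly convex with $\mu'=1/(L\chi)$. The method of [9] reduces the expected error of such a problem by a factor $\eta$ using $\mathcal O((m+\sqrt{mL'/\mu'})\log(1/\eta))$ component gradients. Each gradient costs one visit. With independent sampling, accuracy (9) is therefore reached in expectation with the work of
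$$\mathcal O\big(\sqrt{\kappa\chi}\,\log(m\kappa\chi/\varepsilon)\big)\tag{10}$$
sweeps.

## 3 Algorithm and convergence results

We replace the scalar penalty in (2) by a multiple of $C$. The result is a symmetric-sweep augmented Lagrangian method, abbreviated SS-ALM.

**Algorithm 3.1** (The SS-ALM for problem (1))

*Step 0.* Choose $\tau>0$, $\delta\in(0,1)$ and $w^0=(x^0,\lambda^0)$. Draw one order $\pi$ uniformly at random. Put $\Gamma=\frac\tau2C$, $z^0=\Gamma(Ax^0-b)$ and $k=0$.

*Step 1.* Compute
$$\begin{cases}\lambda^{k+\frac12}=\lambda^k-z^k,\\ x_i^{k+1}=\operatorname{argmin}_{x_i}\{\theta_i(x_i)-\langle\lambda^{k+\frac12},A_ix_i\rangle+\frac\tau2\|x_i-x_i^k\|^2\},\quad i=1,\dots,m,\\ z^{k+1}=\Gamma(Ax^{k+1}-b),\\ \lambda^{k+1}=\lambda^k-z^{k+1}.\end{cases}\tag{11}$$

*Step 2.* Increase $k$ by one and return to Step 1, keeping the same order.

**Remark 3.1** By Lemma 2.1, an iteration takes at most one full sweep and two half-sweeps. It uses only the proximal mappings of the $\theta_i$ and products with $A_i$ and $A_i^\top$.

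For comparison with (2), put $\beta=\tau/(2\omega)$. Condition (7) becomes
$$\tfrac\beta3(I+AA^\top/\omega)^{-1}\preceq\Gamma\preceq\beta(I+AA^\top/\omega)^{-1}.$$
Thus the penalty is of order $\beta$ except in directions where $AA^\top$ exceeds $\omega$, while the proximal parameter is only $2\omega\beta$.

### 3.1 Most orders are admissible

**Theorem 3.1** *For every $A$ with $\|A_i\|\le1$, a uniformly random order is admissible with probability at least $1-\delta$.*

*Proof* If $\omega=m$, then (7) follows from (4). Assume $\omega=10^6\Lambda<m$. It suffices to prove that, with the stated probability,
$$\|M^{1/2}GM^{1/2}-I\|\le\tfrac12.\tag{12}$$

*Step 1: deterministic estimates.* Define
$$X_0=0,\qquad X_k=(I-hB_k)X_{k-1}+\frac hmM^{1/2},\qquad Z_k=\frac1mM^{1/2}\sum_{j=0}^{k-1}X_j.$$
Then $M^{1/2}GM^{1/2}=\frac mKZ_K$. By (4), $\|X_k\|\le h\sqrt{2m}$ for $k\le m$, and hence
$$\|Z_{k+1}-Z_k\|\le2h.\tag{13}$$
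Since $X_k-\frac hmM^{1/2}=(I-hB_k)X_{k-1}$ and $(I-hB_k)^2\preceq I-hB_k$, we have
$$X_k^\top X_k-\frac hm\big(M^{1/2}X_k+X_k^\top M^{1/2}\big)\preceq X_{k-1}^\top(I-hB_k)X_{k-1}.$$
Summation gives
$$X_k^\top X_k+h\sum_{j=1}^kX_{j-1}^\top B_jX_{j-1}\preceq h\big(Z_{k+1}+Z_{k+1}^\top\big).\tag{14}$$

*Step 2: two martingales.* Reveal $\pi(1),\pi(2),\dots$ successively. The matrices $X_{k-1}$ and $Z_k$ are known at time $k-1$. Let $\tilde B_j=M^{-1/2}B_jM^{-1/2}$, so that $\sum_{j=1}^m\tilde B_j=I$ and $\|\tilde B_j\|\le2/\omega$. For $k\le K$, put
$$c_k=\frac m{m-k}\le2,\qquad T_k=c_k\sum_{j>k}\tilde B_j.$$
This is the usual martingale for sampling without replacement [24]:
$$T_0=I,\qquad\mathbb E_{k-1}\tilde B_k=\frac1mT_{k-1},\qquad T_k-T_{k-1}=-c_k(\tilde B_k-\mathbb E_{k-1}\tilde B_k).\tag{15}$$
Next, set
$$W_k=\frac1hM^{-1/2}X_k+T_kZ_k-\frac kmI,\qquad Y_k=X_{k-1}+c_kM^{-1/2}Z_k.\tag{16}$$
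The increments of the first two terms of $W_k$ are
$$\frac1hM^{-1/2}(X_k-X_{k-1})=\frac1mI-M^{-1/2}B_kX_{k-1}$$
and
$$T_kZ_k-T_{k-1}Z_{k-1}=M^{-1/2}(\mathbb E_{k-1}B_k)X_{k-1}+(T_k-T_{k-1})Z_k.$$
Using (15), we obtain
$$W_0=0,\qquad W_k-W_{k-1}=-M^{-1/2}(B_k-\mathbb E_{k-1}B_k)Y_k.\tag{17}$$
As $Y_k$ is known at time $k-1$, $W_k$ is also a martingale.

*Step 3: concentration.* Let $\gamma=25\Lambda$ and $\rho=0.034/\sqrt\Lambda$. For $1\le j\le K$, define
$$F_j^{(1)}=c_j\tilde B_j,\qquad F_j^{(2)}=Z_j^\top\tilde B_jZ_j\,\mathbf 1_{\{\|Z_j\|\le1\}},\qquad F_j^{(3)}=M^{-1/2}B_jY_j\,\mathbf 1_{\{\|Y_j\|\le\rho\}}.$$
Both indicators are known at time $j-1$. The three norms are at most $4/\omega$, $2/\omega$ and $2\rho/\sqrt\omega$, all smaller than $1/(2\gamma)$. Hence (8) holds for all three sequences with probability at least $1-6\ell e^{-\Lambda}=1-\delta$. From now on, we work on this event.

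Since $\sum_j(F_j^{(1)})^2\preceq(8/\omega)I$, (8) and (15) give
$$\|T_k-I\|\le\frac{8\gamma}\omega+0.04\le0.041\qquad(k\le K).\tag{18}$$
Let $\sigma_k=\|\sum_{j\le k}F_j^{(2)}\|$. We have $(F_j^{(2)})^2\preceq(2/\omega)F_j^{(2)}$, and $\|\mathbb E_{j-1}F_j^{(2)}\|\le1.041/m$ by (15) and (18). Therefore
$$\sigma_k\le0.521+\frac{2\gamma}\omega\sigma_k+0.04,\qquad\text{so}\qquad\sigma_k\le1\quad(k\le K).\tag{19}$$

*Step 4: induction.* We claim that
$$\Big\|Z_k-\frac kmI\Big\|\le0.21\qquad(0\le k\le K).\tag{20}$$
This holds for $k=0$. Suppose that it holds for all indices below $k$. By (13), $\|Z_j\|\le0.71+4h\le1$ for $j\le k+1$. Then (14) yields
$$\|X_j\|^2\le2h\quad(j\le k),\qquad\sum_{j\le k}X_{j-1}^\top B_jX_{j-1}\preceq2I.\tag{21}$$
In particular, $\|Y_j\|\le\sqrt{2h}+2/\sqrt\omega\le\rho$ for $j\le k$. All the indicators up to time $k$ thus equal one. By (4), (19) and (21),
$$\sum_{j\le k}F_j^{(3)}F_j^{(3)\top}\preceq2\rho^2\sum_{j\le k}\tilde B_j\preceq2\rho^2I$$
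and
$$\sum_{j\le k}F_j^{(3)\top}F_j^{(3)}\preceq\frac2\omega\sum_{j\le k}Y_j^\top B_jY_j\preceq\frac2\omega\sum_{j\le k}\big(2X_{j-1}^\top B_jX_{j-1}+8F_j^{(2)}\big)\preceq\frac{24}\omega I.$$
Since $24/\omega\le2\rho^2$, (8) and (17) imply $\|W_k\|\le2\gamma\rho^2+0.04\le0.098$. It follows from (16) that
$$\Big\|Z_k-\frac kmI\Big\|\le\|W_k\|+\sqrt{\frac2{h\omega}}+\|T_k-I\|\le0.098+0.064+0.041<0.21.$$
This proves (20). Taking $k=K$ and using $m/K\le2.01$ gives (12). □

### 3.2 Global convergence and the ergodic rate

Fix an admissible order, and define
$$P=\tau I-A^\top\Gamma A,\qquad H=\begin{pmatrix}P&0\\0&\Gamma^{-1}\end{pmatrix}.$$
Since $A^\top M^{-1}A\preceq I$, (7) gives
$$\frac\tau2I\preceq P\preceq\tau I,\qquad0\prec\Gamma^{-1}\preceq\frac6\tau M.\tag{22}$$
We have $\lambda^{k+\frac12}=\lambda^{k+1}+\Gamma A(x^{k+1}-x^k)$. The optimality conditions of (11) therefore provide $g^{k+1}\in\partial\theta(x^{k+1})$ with
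$$P(x^{k+1}-x^k)=A^\top\lambda^{k+1}-g^{k+1},\qquad\Gamma^{-1}(\lambda^{k+1}-\lambda^k)=-(Ax^{k+1}-b).\tag{23}$$
This is a proximal point step in the metric $H$, so the next result follows by a standard argument. Its error criterion is the one adopted in [1, 4], with a weighted residual.

**Theorem 3.2** *For an admissible order and any $\tau>0$, the sequence $w^k=(x^k,\lambda^k)$ converges to a KKT point of (1). For every KKT point $w^*$, the averages $\bar x^t=\frac1t\sum_{k=1}^tx^k$ satisfy*
$$\theta(\bar x^t)-\theta(x^*)-\langle\lambda^*,A\bar x^t-b\rangle+\frac12\|A\bar x^t-b\|_\Gamma^2\le\frac D{2t},\tag{24}$$
*where*
$$D=\tau\|x^0-x^*\|^2+\frac6\tau\big(\|A^\top(\lambda^0-\lambda^*)\|^2+\omega\|\lambda^0-\lambda^*\|^2\big).$$

*Proof* Convexity and (23) give
$$\begin{aligned}0&\le\theta(x^{k+1})-\theta(x^*)-\langle\lambda^*,Ax^{k+1}-b\rangle\\&\le\langle w^{k+1}-w^*,H(w^k-w^{k+1})\rangle\\&=\tfrac12\big(\|w^k-w^*\|_H^2-\|w^{k+1}-w^*\|_H^2-\|w^{k+1}-w^k\|_H^2\big).\end{aligned}\tag{25}$$
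Thus $\{w^k\}$ is bounded and $w^{k+1}-w^k\to0$. By (23) and the closedness of the graph of $\partial\theta$, every cluster point is a KKT point. Taking such a cluster point as $w^*$ in (25) shows that the whole sequence converges.

Moreover, $\|w^{k+1}-w^k\|_H^2\ge\|Ax^{k+1}-b\|_\Gamma^2$. Summing (25) and applying Jensen's inequality and (22) gives (24). □

### 3.3 The linear rate

We now add a cross term to the Lyapunov function, a device also used for primal-dual gradient dynamics [25].

**Theorem 3.3** *Consider a problem in $\mathcal P(m,\ell,\kappa,\chi)$ and an admissible order. Take $w^0=0$ and $\tau=\sqrt{3\mu L\omega\chi}$. Then*
$$\|x^k-x^*\|^2\le24R^2\Big(1+\frac1{9\sqrt{\kappa\chi\omega}}\Big)^{-k}.\tag{26}$$
*In particular, $x^k$ is an $\varepsilon$-solution once $k\ge10\sqrt{\kappa\chi\omega}\ln(24/\varepsilon^2)$.*

*Proof* Set $\nu=9\omega\chi/\tau$ and $c=\mu/(3\tau)$, so that $c\nu=1/L$. Since $\omega\chi\ge2$, (22) gives
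$$\Gamma^{-1}\preceq\frac6\tau(1+\omega\chi)AA^\top\preceq\nu AA^\top.$$
Let $J=A^\top(AA^\top)^{-1}\Gamma^{-1}$. Then $AJ=\Gamma^{-1}$, the matrix $\Pi=J\Gamma A$ is an orthogonal projector, and
$$\|Jv\|^2\le\nu\|v\|_{\Gamma^{-1}}^2.\tag{27}$$
For $u=x-x^*$ and $v=\lambda-\lambda^*$, define
$$\Phi(w)=\|u\|_P^2+\|v\|_{\Gamma^{-1}}^2,\qquad\Psi(w)=\Phi(w)-2c\langle Pu,Jv\rangle.$$
By (22) and (27), $|\Psi-\Phi|\le c\sqrt{\tau\nu}\,\Phi=\Phi/\sqrt{3\kappa}$. Hence
$$0.4\,\Phi\le\Psi\le1.6\,\Phi.\tag{28}$$
In particular, the quadratic function $\Psi$ is convex.

Now evaluate $u,v$ at $w^{k+1}$, and put $g=\nabla\theta(x^{k+1})-\nabla\theta(x^*)$. Equation (23) reads
$$P(x^{k+1}-x^k)=A^\top v-g,\qquad\lambda^{k+1}-\lambda^k=-\Gamma Au.$$
Consequently,
$$\begin{aligned}\Psi(w^{k+1})-\Psi(w^k)&\le\langle\nabla\Psi(w^{k+1}),w^{k+1}-w^k\rangle\\&=-2\langle g,u\rangle-2c\|v\|_{\Gamma^{-1}}^2+2c\langle g,Jv\rangle+2c\langle Pu,\Pi u\rangle.\end{aligned}$$
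Strong convexity and cocoercivity give $2\langle g,u\rangle\ge\mu\|u\|^2+\|g\|^2/L$. Also,
$$2\langle g,Jv\rangle\le\nu\|g\|^2+\|v\|_{\Gamma^{-1}}^2,\qquad\langle Pu,\Pi u\rangle\le\tau\|u\|^2.$$
Since $c\nu=1/L$ and $\mu=3c\tau$, we conclude that
$$\Psi(w^{k+1})-\Psi(w^k)\le-c\tau\|u\|^2-c\|v\|_{\Gamma^{-1}}^2\le-\frac c{1.6}\Psi(w^{k+1}).$$
Here $c/1.6\ge1/(9\sqrt{\kappa\chi\omega})$. Finally,
$$\Phi(w^0)\le\tau\|x^*\|^2+\nu\|A^\top\lambda^*\|^2\le3\tau R^2,\qquad\|x^k-x^*\|^2\le\frac2\tau\Phi(w^k).$$
Together with (28), these inequalities prove (26). The iteration count follows from $\ln(1+y)\ge0.9y$ on $[0,\frac19]$. □

## 4 Lower bounds

We show that the logarithm in $\omega$ is necessary. The hard problem contains many independent copies of a chain, each assigned to two groups of blocks. In every order, some copy has one group entirely before the other, and a sweep advances only two steps along that copy.

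**Theorem 4.1** *Let $p\ge1$ be an integer, $\kappa,\chi\ge2$ and $\kappa\chi\ln^3(1/\varepsilon)\le\ell\le1/\varepsilon$. Suppose that*
$$q=\Big\lfloor\min\Big\{\frac m{2^{p+1}},\frac{\log_2\ell}{16p}\Big\}\Big\rfloor\ge1.$$
*There is a quadratic problem in $\mathcal P(m,\ell,\kappa,\chi)$ on which every linear-span method using at most $p$ different orders needs at least*
$$\frac1{80}\sqrt{\kappa\chi q}\,\ln(1/\varepsilon)\tag{29}$$
*sweeps to produce an $\varepsilon$-solution. The orders may be chosen with full knowledge of the problem.*

*Proof* *Step 1: groups of blocks.* Let $\mathcal F$ be the family of all ordered pairs $(U,V)$ of disjoint $q$-element subsets of $\{1,\dots,2^{p+1}q\}$. Then
$$|\mathcal F|\le(e\,2^{p+1})^{2q}\le2^{8pq}\le\sqrt\ell.$$
Say that an order *separates* $(U,V)$ if one of the two sets comes entirely before the other. We claim that, for any $p$ orders, some pair in $\mathcal F$ is separated by all of them.

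Begin with two disjoint sets of size $2^pq$. Read the first order until half of one set has appeared. Keep this half and the last half of the other set; these halves are separated. Repeating the procedure for each remaining order leaves two sets of size $q$ and proves the claim.

*Step 2: the problem.* Put
$$\Delta=\Big\lfloor\sqrt{q\chi/2}\Big\rfloor,\qquad n=\Big\lfloor\frac{\sqrt\kappa\ln(1/\varepsilon)}{14}\Big\rfloor.$$
Both are positive, because $q\ge1$ implies $1/\varepsilon\ge\ell\ge2^{16}$. Since $q\le\ln(1/\varepsilon)$, the hypothesis gives $3n\Delta\le\sqrt\ell$. Hence
$$3n\Delta|\mathcal F|\le\ell.\tag{30}$$

The problem is the direct sum, over $(U,V)\in\mathcal F$, of the following copies. A copy has layers $j=1,\dots,n$, and each layer has sites $(j,a)$ with $a=1,\dots,3\Delta$. Site $(j,a)$ carries $q$ scalar variables $x_{j,a,i}$, where $i\in U$ for odd $a$ and $i\in V$ for even $a$. The variable $x_{j,a,i}$ belongs to block $i$. The constraints are
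$$\frac1{\sqrt2}\Big(\sum_ix_{j,a,i}-\sum_ix_{j,a+1,i}\Big)=0,\qquad1\le a<3\Delta.\tag{31}$$
Let $I_j=\{1,\dots,\Delta\}$ for even $j$ and $I_j=\{2\Delta+1,\dots,3\Delta\}$ for odd $j$. With the constants $x_{0,a,i}=1$, the objective of the copy is
$$\frac12\sum_{j=1}^n\sum_{a,i}x_{j,a,i}^2+\frac{\kappa-1}4\sum_{j=0}^{n-1}\sum_{a\in I_j}\sum_i(x_{j,a,i}-x_{j+1,a,i})^2.\tag{32}$$
Each unused block receives one variable, with a zero column and objective $\frac12x^2$.

The objective is separable over blocks, and each variable occurs in at most one squared difference. Thus we may take $\mu=1$ and $L=\kappa$. The columns of each $A_i$ have disjoint supports and norms at most one, so $A_i^\top A_i$ is diagonal and $\|A_i\|\le1$.

On each layer, $AA^\top$ equals $q/2$ times the tridiagonal matrix of order $3\Delta-1$ with entries $(-1,2,-1)$. Its least eigenvalue is
$$2q\sin^2\frac\pi{6\Delta}\ge\frac q{2\Delta^2}\ge\frac1\chi.$$
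By (30), there are at most $\ell$ constraints. The problem therefore belongs to $\mathcal P(m,\ell,\kappa,\chi)$.

*Step 3: the solution.* For fixed $a$, permuting the indices $i$ simultaneously in all layers leaves a copy unchanged. Its unique solution is therefore independent of $i$ and, by (31), of $a$. Write $x^*_{j,a,i}=f_j$. Minimizing (32) over such points gives
$$f_{j-1}+f_{j+1}=\Big(2+\frac6{\kappa-1}\Big)f_j\quad(1\le j\le n),\qquad f_0=1,\quad f_{n+1}=f_n.$$
Define $\varphi>0$ by $\cosh\varphi=1+3/(\kappa-1)$. Then $\varphi^2\le6/(\kappa-1)\le12/\kappa$, and
$$f_j=\frac{\cosh((n+\frac12-j)\varphi)}{\cosh((n+\frac12)\varphi)},\qquad e^{-\varphi}f_j\le f_{j+1}\le f_j\le1.$$
Since $n\varphi<\frac14\ln(1/\varepsilon)$, we have $f_n>\varepsilon^{1/4}$.

Every entry of $\nabla\theta(x^*)$ has absolute value at most $1+(\kappa-1)\varphi/2\le\sqrt{2.5\kappa}$. By (30), the copies contain at most $q\ell$ variables. Hence $R^2\le3.5q\ell\le\ell^{3/2}\le\varepsilon^{-3/2}$, and so
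$$f_n>\varepsilon R.\tag{33}$$

*Step 4: progress in one sweep.* Consider a run that uses at most $p$ orders, and fix a copy whose pair $(U,V)$ is separated by all of them. On this copy, each sweep has two phases: one visits only blocks of $U$, and the other only blocks of $V$. Visits to the remaining blocks do not affect the copy.

Call $(j,a)$ and $(j+1,a)$ *partners* if $1\le j<n$ and $a\in I_j$. Call $(j,a)$ and $(j,a+1)$ *neighbors*, and call $(1,a)$ a *source* if $a\in I_0$. A site is *reached* if some vector in some $\mathcal V_i$ is nonzero at one of its variables.

Since $b=0$, a vector of $\mathcal W$ can be nonzero in row (31) only after one of the two sites in that row has been reached. The Hessian of $\theta_i$ couples only partners, its linear term is supported on sources, and $A_i^\top A_i$ is diagonal. Thus any newly reached site is a source, a partner of a reached site, or a neighbor of a reached site.

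Let $d(a)=\min\{\max\{a-\Delta,0\},\Delta+1\}$, and assign to each site the level
$$\xi(j,a)=\begin{cases}(j-1)(\Delta+1)+d(a),&j\text{ odd},\\j(\Delta+1)-d(a),&j\text{ even}.\end{cases}$$
Sources have level zero, partners have equal levels, and the levels of neighbors differ by at most one.

During one phase, only sites with one parity of $a$ can become reached. Neighbors have opposite parities, so any reached neighbor of such a site was already reached before the phase. The largest reached level therefore grows by at most one per phase. After $N$ sweeps, it is at most $2N$.

The sites $(n,a)$ with $a\in I_n$ have level $n(\Delta+1)$. If $2N<n(\Delta+1)$, the output vanishes there, and by (33) it is not an $\varepsilon$-solution. Consequently,
$$N\ge\frac{n(\Delta+1)}2\ge\frac12\cdot\frac{\sqrt\kappa\ln(1/\varepsilon)}{28}\cdot\sqrt{\frac{q\chi}2},$$
which implies (29). □

Let $N_{\rm fix}$ be the least $N$ such that every problem in $\mathcal P(m,\ell,\kappa,\chi)$ can be solved to accuracy (9) in $N$ sweeps, by some linear-span method in some single order.

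**Corollary 4.1** *If $m\ge4$, $\kappa,\chi\ge2$ and $\max\{2^{16},\kappa\chi\ln^3(1/\varepsilon)\}\le\ell\le1/\varepsilon$, then*
$$N_{\rm fix}=\Theta\Big(\sqrt{\kappa\chi\min\{m,\log\ell\}}\,\log(1/\varepsilon)\Big),\tag{34}$$
*with absolute constants. For each $A$, Algorithm 3.1 attains this bound for all but a fraction $1/\ell$ of the orders, simultaneously for all objectives and right-hand sides in the class.*

*Proof* For the upper bound, apply Theorems 3.1 and 3.3 with $\delta=1/\ell$. The algorithm is a linear-span method, and $k$ iterations use at most $3k+2$ sweeps. For the lower bound, take $p=1$ in Theorem 4.1, where $q\ge\min\{m,\log_2\ell\}/32$. □

**Remark 4.1** Under the assumptions of Corollary 4.1, three consequences follow.

1. If $m\le\ell$, then (10) is $\mathcal O(\sqrt{\kappa\chi}\log(1/\varepsilon))$. On the problem of Theorem 4.1 with $p=1$, every fixed order is thus slower than fresh sampling by a factor $\Omega(\sqrt{\min\{m,\log\ell\}})$.
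2. If $\ell\ge2^m$, fixed-order methods improve on the worst-case bound for parallel methods by at most a constant factor.
3. A linear-span method that attains $\mathcal O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ sweeps on the whole class must, on some problem, use $\Omega(\log\min\{m,\ell\})$ different orders. Indeed, (29) forces $q$ to stay bounded.

## 5 Conclusions

For most fixed orders, a symmetric sweep in the multiplier step reduces the factor $m$ in the proximal regularization to $\mathcal O(\min\{m,\log\ell\})$. The resulting method converges for general convex objectives with a KKT point. For smooth strongly convex problems in the high-accuracy regime of Corollary 4.1, its complexity is optimal among linear-span methods with a fixed order, and no choice of that order recovers the complexity of fresh sampling.

These results concern orders of growth. The constants in (3) are far too large for direct practical use, no numerical tests are reported, and convergence is not asserted for inadmissible orders. We have not determined the optimal complexity for $\varepsilon>1/\ell$, whether forward sweeps alone attain (34), or whether the dependence on $p$ in Theorem 4.1 is sharp.
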